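# Which Functors Does the Cartesian Chase Compute?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyers, Spivak and Wisnesky compute finite left Kan extensions by chasing a finite cartesian theory. We determine all the functors that can be computed in this way, up to natural isomorphism, when auxiliary sorts and relations are allowed. A functor defined on all finite instances of a finite signature, and taking finite values, arises exactly when it is computable. The theory can then be chosen so that the fast parallel chase halts on every finite instance, including instances with arbitrary data in the auxiliary tables. For a functor defined only on a computably enumerable full subcategory, we prove that the exact condition is computability together with a computable action on binary relations. The second requirement can fail even when the subcategory is decidable.

**Keywords:** Computational category theory · the Chase · Cartesian theories · Free models · Data migration · Relational parametricity

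## 1 Introduction

A *cartesian theory* is a set of database dependencies whose existential quantifiers all assert unique existence. Such a theory has a free model on every instance, and the free model depends functorially on the instance. Meyers, Spivak and Wisnesky [11] prove that a suitable chase finds this model whenever it is finite. Their application is to left Kan extensions: they load a database into some tables of a larger schema, chase, and read the extension from the other tables.

The same procedure makes sense for any finite cartesian theory, and it always defines a functor on the inputs where it halts. In this paper we identify the functors obtained.

### 1.1 Motivation

Left Kan extensions are special among data migrations, since they preserve colimits. It is natural to ask how much more an engine for cartesian theories can do, and in particular whether it can perform every migration that is both algorithmic and functorial.

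The question depends on the choice made in [11] to use free models. A universal model is determined only up to homomorphic equivalence, so it has neither a definite number of rows nor a definite action on morphisms. A free model has both, and we ask to prescribe both. The question must also be asked for partial functors, because a left Kan extension may be finite on some inputs and infinite on others.

### 1.2 Related Work

The closest result we know is due to Bourgaux, Carral, Krötzsch, Rudolph and Thomazo [4]: every decidable, homomorphism-closed Boolean query is expressed by tuple-generating dependencies whose standard chase terminates on all databases. By contrast, a Skolem chase that terminates on all databases produces only polynomially many facts [9]. Our problem differs from that of [4] in three ways.

1. We prescribe an entire output instance and its behaviour under all morphisms. Boolean queries are the functors whose values are subsets of a point.
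2. We need the *free* model to be finite, which termination of the standard chase for a non-cartesian theory does not provide. In exchange we use equality-generating dependencies, which [4] avoids.
3. We treat partial functors, where a new obstruction appears.

Bergstra and Klop [2] give initial algebra specifications for effective parametrized data types, without requiring auxiliary data to stay finite. Van den Bussche, Van Gucht, Andries and Gyssens [15] characterize object-creating languages with negation and iteration, whose transformations need only respect isomorphisms. Free models also give semantics to Datalog with equality [3], and the chase is closely related to equality saturation [14].

We borrow several ideas. From [4] we take the idea of requiring a computation to succeed under every guess of which equalities and facts hold. We implement it by a Boolean-valued form of McKenzie's translation of universal sentences into equations [10]. The words of Section 3.1 are initial segments of Toeplitz sequences [8], and restarting a computation at every position recalls Hooper [7]. The condition on relations in Theorem 2 is modelled on Reynolds' parametricity [13].

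### 1.3 Contributions

Allowing auxiliary symbols and working up to natural isomorphism, we:

- prove that each computable functor from all finite instances of one signature to finite instances of another is computed by a finite cartesian theory whose chase halts on every finite instance;
- prove that a functor on a computably enumerable full subcategory is computed by a finite cartesian theory exactly when it is computable and has a computable relation lifting; and
- exhibit a computable functor on a decidable full subcategory that no finite cartesian theory computes.

### 1.4 Outline

After a review, Section 2 states the results and explains how to combine theories. Section 3 evaluates decidable queries inside finite free models. Sections 4 and 5 use this to treat total and partial functors respectively, and Section 6 concludes.

### 1.5 Review of Cartesian Theories

A *signature* consists of finitely many sorts and finitely many relation symbols with sorted arities. An *instance* assigns a possibly empty set to each sort and a relation to each relation symbol. A *morphism* is a sorted map that preserves the relations. Thus, as in [11], all elements are labelled nulls.

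We write $\mathsf{Fin}(\sigma)$ for the category of finite $\sigma$-instances and $A|_\sigma$ for a reduct. An instance is regarded as an instance of any larger signature by leaving the extra tables empty. Finite structures have natural numbers as elements, and we recode disjoint unions and similar constructions without comment.

A *cartesian theory* $\mathfrak A$ is a set of axioms
$$\phi(\bar x)\Rightarrow\exists!\,\bar y.\ \psi(\bar x,\bar y),$$
where $\phi,\psi$ are conjunctions of relational atoms and equations, and $\bar y$ may be empty. We allow function symbols as abbreviations: a function is replaced by its graph, which is declared total and single-valued, and terms are flattened.

A *free model* on $A$ is a model $\mathrm{free}_{\mathfrak A}(A)$ with a morphism $\eta$ from $A$ through which each morphism from $A$ to a model factors uniquely. We use two results of [11, Section 3].

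- **(F1)** The free model exists, and it is the colimit of any fair parallel chase sequence starting at $A$.
- **(F2)** For finite $\mathfrak A$ and $A$, the fast parallel chase [11, Algorithm 1] halts exactly when the free model is finite, and then returns that model and $\eta$.

By "the chase" we mean this algorithm, which exhausts the equality-generating dependencies after each round of tuple generation.

A subset $Z$ of a model is *closed* if, whenever a tuple from $Z$ satisfies the premise of an axiom, its witness $\bar y$ lies in $Z$.

**Lemma 1.** *Closed subsets are stable under intersections and under preimages along morphisms of models. A product of two models is a model, and the diagonal of $M\times M$ is closed. The only closed subset of $\mathrm{free}_{\mathfrak A}(A)$ containing $\eta(A)$ is the whole model.*

*Proof.* The first two sentences hold because witnesses are unique, are preserved by morphisms, and are computed coordinatewise in products. A closed subset $Z\supseteq\eta(A)$ is a model with the induced relations. Freeness gives a morphism $\mathrm{free}_{\mathfrak A}(A)\to Z$ whose composite with the inclusion is the identity. ∎

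## 2 Functors Computed by Cartesian Theories

Fix disjoint signatures $\sigma,\tau$ and a full subcategory $\mathcal K\subseteq\mathsf{Fin}(\sigma)$. A functor $G:\mathcal K\to\mathsf{Fin}(\tau)$ is *computable* if an algorithm returns its value on each object and morphism of $\mathcal K$.

**Definition 1.** A cartesian theory $\mathfrak A$, on a signature containing $\sigma\sqcup\tau$, *computes* $G$ if for every $I\in\mathcal K$ the model $\mathrm{free}_{\mathfrak A}(I)$ is finite, $\eta$ identifies $I$ with its $\sigma$-reduct, and
$$\mathrm{free}_{\mathfrak A}(I)|_\tau\cong GI$$
naturally in $I$. A finite cartesian theory is *terminating* if its free model is finite on every finite instance of its whole signature.

### 2.1 Running Example of a Functor

Let $I$ be a graph. Let $GI$ be the set of all sets of vertices, with those that induce non-3-colourable subgraphs merged into one element. Direct image makes $G$ a computable functor into finite sets. Every $GI$ is homomorphically equivalent to a point, so universal model semantics cannot distinguish $G$ from a constant functor.

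An ordinary program for $G$ would list distinct vertices and run a test on the list. A cartesian axiom cannot ask that vertices be distinct. Hence a computation on $n$ vertices also takes place on every graph to which they map, including a single looped vertex. Over that one graph, the computations for all $n$ must fit in a finite model, and their outputs must still be correct. This is the difficulty our constructions address.

### 2.2 Summary of New Results

**Theorem 1.** *For a functor $G:\mathsf{Fin}(\sigma)\to\mathsf{Fin}(\tau)$ the following are equivalent:*

1. *$G$ is naturally isomorphic to a computable functor;*
2. *some finite cartesian theory computes $G$;*
3. *some terminating cartesian theory computes $G$.*

A *relation* $R\subseteq I\times I'$ between instances is any family of subsets $R_s\subseteq Is\times I's$. We write $\Delta_I$ for the diagonal.

**Definition 2.** A *relation lifting* of $G:\mathcal K\to\mathsf{Fin}(\tau)$ assigns to each relation $R\subseteq I\times I'$ between objects of $\mathcal K$ a relation $\tilde GR\subseteq GI\times GI'$, subject to:

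- **(L1)** $\tilde G\Delta_I=\Delta_{GI}$;
- **(L2)** if $f,f'$ are morphisms of $\mathcal K$ and $(f\times f')R\subseteq R'$, then $(Gf\times Gf')\,\tilde GR\subseteq\tilde GR'$.

**Theorem 2.** *Let $\mathcal K\subseteq\mathsf{Fin}(\sigma)$ be a full subcategory with a computably enumerable set of objects. A functor $\mathcal K\to\mathsf{Fin}(\tau)$ is computed by a finite cartesian theory if and only if it is naturally isomorphic to a computable functor that has a computable relation lifting.*

Theorem 2 makes no assertion about the chase on inputs outside $\mathcal K$.

### 2.3 Layers

Given signatures $\Omega\subseteq\Omega'$, call the symbols outside $\Omega$ *new*. A cartesian theory on $\Omega'$ is a *layer over* $\Omega$ if its existential variables have new sorts, and each atom in a conclusion either has a new relation symbol or is an equation at a new sort. Chasing a layer never changes the $\Omega$-reduct. By (F1), neither does forming the free model.

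**Lemma 2.** *Let $\mathfrak B$ be a layer over $\Omega$ and let $A$ be an $\Omega$-instance.*

1. *If $\mathfrak A$ is a theory on $\Omega$, then $\mathrm{free}_{\mathfrak A\cup\mathfrak B}(A)=\mathrm{free}_{\mathfrak B}(\mathrm{free}_{\mathfrak A}(A))$.*
2. *If $\mathfrak A$ is a layer over $\Omega$ sharing no new symbol with $\mathfrak B$, then $\mathrm{free}_{\mathfrak A\cup\mathfrak B}(A)$ consists of the two free models glued along $A$.*

*In both cases, $\mathfrak A\cup\mathfrak B$ is terminating if $\mathfrak A$ and $\mathfrak B$ are.*

*Proof.* Take any instance of the joint signature. In case 1, replace its $\Omega$-reduct by the free $\mathfrak A$-model, transport the other relations along $\eta$, and form the free $\mathfrak B$-model. The last step preserves the $\Omega$-reduct, so the result satisfies both theories. In case 2, form the free models of the two reducts and glue them along their common $\Omega$-reduct. Each construction has the required universal property, and it preserves finiteness when both theories are terminating. ∎

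## 3 Decidable Queries in Finite Free Models

A *query* $Q$ on $\sigma$ assigns to each finite instance $I$ a set $QI$ of tuples of a fixed sorted arity, in such a way that each morphism $I\to J$ carries $QI$ into $QJ$. This section proves the following.

**Proposition 1.** *For each decidable query $Q$ on $\sigma$ there is a terminating layer over $\sigma$, with a relation symbol $q$, whose free model on every $I\in\mathsf{Fin}(\sigma)$ interprets $q$ as $QI$.*

By Lemma 2, one terminating layer can then evaluate finitely many queries. For the proof we:

- construct very long words while keeping finitely many over each finite alphabet;
- axiomatize these words by universal sentences, using negation freely; and
- replace the universal sentences by equations.

### 3.1 Admissible Words

A *gauge* is a sequence $1=N_0<N_1<\cdots$ in which each term divides the next, and for which $N_r\le\ell$ is decidable in time polynomial in $r+\ell$.

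For every computable $f$ there is a gauge with
$$N_m-N_{m-1}\ge f(m)\qquad(m\ge1).\tag{1}$$
Indeed, let $t_m\ge\max(1,f(m))$ be the running time of a machine that writes $f(m)$ in unary, and put $N_m=(1+t_m)N_{m-1}$. To test $N_r\le\ell$, simulate $r$ runs for at most $\ell$ steps each.

**Definition 3.** A word is *admissible* if each nonempty contiguous subword with exactly $r$ distinct letters has length less than $N_r$.

**Lemma 3.** *For distinct letters $a_0,\dots,a_{m-1}$, with $m\ge1$, there is an admissible word of length $N_m-1$ over them in which $a_j$ first occurs at position $N_j$.*

*Proof.* At position $t$, for $1\le t<N_m$, put $a_j$ where $j$ is greatest with $N_j\mid t$. Any $N_r$ consecutive positions meet all residues modulo $N_r$. A position with residue $N_j$, for $j<r$, carries $a_j$. A position with residue $0$ carries a letter of index at least $r$. Such a block therefore contains at least $r+1$ letters. ∎

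We call this the *ruler word* on $a_0,\dots,a_{m-1}$.

### 3.2 A Universal Theory of Words

Let $\bar\sigma$ be the one-sorted signature that has the relation symbols of $\sigma$ and a unary symbol for each sort of $\sigma$. We call its instances *alphabets*. An alphabet $D$ determines a $\sigma$-instance $D^\circ$: the sort $s$ consists of the letters satisfying $s$, and each relation is restricted to well-sorted tuples. A $\sigma$-instance $I$ determines an alphabet $I^+$, the disjoint union of its sorts together with a letter $\#$ that occurs in no fact. Both constructions are functorial, and $(I^+)^\circ=I$.

Let $w=x_1\cdots x_n$ be a nonempty word over $D$, with distinct letters $a_0,\dots,a_{m-1}$ in order of first occurrence. Let $D_w$ be the alphabet on $\{0,\dots,m-1\}$ obtained by pulling back the relations of $D$ along $j\mapsto a_j$. Write $e_w:D_w\to D$ for this map.

For a tuple $\bar y$ of letters, let $S(w,\bar y)$ be the structure on the positions $1,\dots,n$ with:

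- successor, first position and last position;
- the relations of $D$, and equality of letters, pulled back along $i\mapsto x_i$; and
- the unary relations $\{i:x_i=y_j\}$.

A *test* is a polynomial-time property of $S(w,\bar y)$, for $\bar y$ of fixed length.

We use the following theorem [12; 1, Section 17.4]. On finite structures equipped with a successor relation and its first and last elements, every polynomial-time property is defined by a semipositive Datalog program. Here "semipositive" means that negation is applied only to input relations and equality.

**Lemma 4.** *Fix a gauge and a test $P$. There is a finite set $T$ of universal first-order sentences with the properties below. Its language $L$ has sorts $\mathsf{Letter}$ and $\mathsf{Word}$, contains $\bar\sigma$ on $\mathsf{Letter}$ and a relation $\mathsf{Acc}$, and has exactly the function symbols*
$$\#:\mathsf{Letter},\qquad\varepsilon,\bot:\mathsf{Word},\qquad\cdot:\mathsf{Word}\times\mathsf{Letter}\to\mathsf{Word}.$$
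*Write $u\cdot w$ for the result of appending the letters of $w$ to $u$ in turn, and put $\langle w\rangle=\varepsilon\cdot w$.*

1. *The size of a model generated by $k$ elements is bounded by a computable function of $k$.*
2. *In each model, $\mathsf{Acc}(\langle w\rangle,\bar y)$ holds whenever $w$ is nonempty and admissible and $(w,\bar y)$ passes $P$.*
3. *Each finite alphabet $D$ with a chosen letter $\#$ is the alphabet of a finite model $M_D$ in which distinct admissible words have distinct values, and in which $\mathsf{Acc}$ holds only where part 2 requires it.*

*Proof.* Introduce a relation $\prec$ on $\mathsf{Word}$. Require it to be a strict partial order in which the predecessors of each element are linearly ordered. Add the axioms
$$\bot\cdot x=\bot,\qquad\varepsilon\cdot x\ne\bot,$$
$$u\cdot x\ne\bot\ \Rightarrow\ u\prec u\cdot x\ \wedge\ \neg(u\prec z\prec u\cdot x),$$
$$u\cdot x=u'\cdot x'\ne\bot\ \Rightarrow\ u=u'\wedge x=x'.$$

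Suppose $v=u\cdot w\ne\bot$, where $w=x_1\cdots x_n$ is nonempty, and put $u_i=u\cdot x_1\cdots x_i$. Then $u=u_0\prec\cdots\prec u_n=v$, with nothing between consecutive terms. Every $z\preceq v$ is comparable with each $u_i$. Hence the interval $\{z:u\prec z\preceq v\}$ is exactly $\{u_1,\dots,u_n\}$.

On this interval, every relation of $S(w,\bar y)$ and its complement have existential definitions with parameters $u,v,\bar y$:

- Successor is $\exists x\,(z\cdot x=z')$. Its complement is $\neg(z\prec z')\vee\exists z''(z\prec z''\prec z')$.
- The first position is $\exists x\,(u\cdot x=z)$. Its complement is $\exists z'(u\prec z'\prec z)$. The last position is $z=v$.
- The letter at $z$ is the unique $x$ with $\exists z'(z'\cdot x=z)$. The remaining relations and their complements are obtained by naming these letters and asserting a literal about them.

Given a test, take a semipositive program for it. Give each derived predicate the extra arguments $u,v,\bar y$. Guard each rule by $u\prec v$, restrict its variables to the interval, and replace input literals by the definitions above. Existential quantifiers occur only in premises, so the resulting rules are universal sentences. In any model of them the derived predicates contain the least fixed point. Thus the goal holds at $(u,u\cdot w,\bar y)$ whenever $u\cdot w\ne\bot$ and $(w,\bar y)$ passes the test.

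Do this, with disjoint derived predicates, for the three tests "$w$ is inadmissible", "$wy$ is admissible" and $P$. Call the goals $\mathsf{Bad}$, $\mathsf{Ext}$ and $\mathsf{Pass}$. Complete $T$ with
$$\neg\mathsf{Bad}(u,v),\qquad\mathsf{Ext}(\varepsilon,v,y)\Rightarrow v\cdot y\ne\bot,\qquad\mathsf{Pass}(\varepsilon,v,\bar y)\Rightarrow\mathsf{Acc}(v,\bar y).$$

The first of these forces $u\cdot w=\bot$ for every $u$ and every inadmissible $w$. A model with $k$ generators has at most $k+1$ letters. Each of its words other than $\bot$ is therefore $u\cdot w$, where $u$ is a generator or $\varepsilon$ and $|w|<N_{k+1}$. This proves part 1.

Induction on length, using $\mathsf{Ext}$, gives $\langle w\rangle\ne\bot$ for nonempty admissible $w$. Part 2 follows.

For part 3, let $\mathsf{Word}$ consist of $\bot$ and the admissible words over $D$. Let $w\cdot x$ be $wx$ if that is admissible, and $\bot$ otherwise. Let $\prec$ be the proper prefix order, with $\bot$ incomparable to all other elements. Interpret the derived predicates by their least fixed points on each interval, and interpret $\mathsf{Acc}$ minimally. Subwords of admissible words are admissible, so $\mathsf{Bad}$ is empty. The other axioms hold by construction. ∎

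### 3.3 From Universal Sentences to Equations

We turn an $L$-structure $M$ into an algebra $M^*$. Add the two-element Boolean algebra as a sort $\mathsf{Bool}$. Replace each relation $r$, including equality at each sort of $L$, by its characteristic function $[r]$. At each sort of $L$, add the operation $\mathsf{if}(b,x,y)$, equal to $x$ when $b=1$ and to $y$ otherwise. Each quantifier-free $L$-formula $\varphi$ now has a corresponding Boolean term $[\varphi]$.

Let $E$ be the following finite set of equations:

1. the laws of Boolean algebra;
2. $[\varphi]=1$ for each sentence $\forall\bar x\,\varphi$ of $T$, and for each axiom saying that equality is a congruence for the functions and relations of $L$;
3. $b\le[\mathsf{if}(b,x,y)=x]$ and $\neg b\le[\mathsf{if}(b,x,y)=y]$;
4. $\mathsf{if}(1,x,y)=x$ and $\mathsf{if}([x=y],x,y)=y$.

If $M\models T$ then $M^*\models E$.

**Lemma 5.** *In any model $A$ of $E$, distinct elements of the same sort are separated by a surjective homomorphism $A\to M^*$ with $M\models T$. Every finitely generated model of $E$ is finite.*

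*Proof.* Let $U$ be an ultrafilter of the Boolean sort. Identify two Booleans when both or neither belong to $U$. At the other sorts, identify $x$ and $y$ when $[x=y]\in U$. By items 2 and 3 this is a congruence, and the quotient is $M^*$ for a model $M$ of $T$.

Ultrafilters separate Booleans. At the other sorts, $x\ne y$ implies $[x=y]\ne1$ by item 4, so some ultrafilter omits $[x=y]$.

Suppose $A$ has $k$ generators. Since $\mathsf{if}$ returns one of its arguments in $M^*$, each such $M$ is generated by at most $k$ elements. By Lemma 4(1) there are finitely many such $M$ up to isomorphism, and each $M^*$ receives finitely many homomorphisms from $A$. So $A$ embeds in a finite product of finite algebras. ∎

*Remark.* By Lemmas 3 and 4(3), these finitely based, locally finite, three-sorted varieties have free algebras exceeding any prescribed computable growth rate. Compare Fiore's fast-growing monads on finite sets [6].

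**Definition 4.** The *word layer* $\mathfrak W$ over $\sigma$ consists of $E$, a function $\iota:s\to\mathsf{Letter}$ for each sort $s$ of $\sigma$, and the axioms
$$[s](\iota x)=1\quad(x:s),\qquad r(\bar x)\Rightarrow[r](\iota\bar x)=1\quad(r\in\sigma).$$

This layer is terminating. By Lemma 1, the algebra in its free model on any finite instance is finitely generated, so Lemma 5 applies. For $I\in\mathsf{Fin}(\sigma)$ we write $WI=\mathrm{free}_{\mathfrak W}(I)$, and we extend $\iota$ to $I^+$ by $\iota\#=\#$.

**Definition 5.** A *view* of $I$ is a finite model $M$ of $T$ together with a morphism of alphabets $h:I^+\to M$ preserving $\#$. Let $D_h$ be the subalphabet of $M$ induced on the image of $h$. Views $h,h'$ are *alike* if an isomorphism $D_h\to D_{h'}$ carries $h$ to $h'$. The *canonical view* is the identity of $I^+$, with $M=M_{I^+}$.

A view makes $I$ and $M^*$ into a model of $\mathfrak W$. It therefore induces a unique homomorphism $h^*$ from the algebra in $WI$ to $M^*$ with $h^*\iota=h$. For $k:J\to I$, uniqueness gives
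$$(h\circ k^+)^*=h^*\circ Wk.\tag{2}$$

**Lemma 6.** *Let $I$ be finite.*

1. *The maps $h^*$ jointly separate the elements of the algebra in $WI$.*
2. *Choose a word $u_\pi$ over $I^+$ for each class $\pi$ of alike views. Then some $t\in WI$ satisfies $h^*t=\langle h(u_\pi)\rangle$ for every $\pi$ and every $h\in\pi$.*

*Proof.* Composing a homomorphism from Lemma 5 with $\iota$ gives a view $h$, and that homomorphism is $h^*$. This proves part 1.

There are finitely many classes $\pi$. Each is described by a conjunction $\delta_\pi$ of $\bar\sigma$-literals, including equalities and inequalities, with parameters in $I^+$. Thus $h^*[\delta_\pi]=1$ exactly when $h\in\pi$. For $t$, take a nested $\mathsf{if}$ that selects $\langle\iota u_\pi\rangle$ under the condition $[\delta_\pi]$. ∎

### 3.4 Queries Using Free Models

*Proof of Proposition 1.* Fix a machine deciding $Q$. Let $(w,\bar y)$ pass $P$ when the letters $\bar y$ occur in $w$, the tuple $e_w^{-1}\bar y$ is well sorted, and the machine accepts $(D_w^\circ,e_w^{-1}\bar y)$ within $|w|$ steps. This is a test. Choose the gauge by (1), where $f(m)$ bounds the running time on all inputs arising from alphabets on $\{0,\dots,m-1\}$.

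To the corresponding word layer add
$$[\mathsf{Acc}](t,\iota\bar x)=1\ \Rightarrow\ q(\bar x).$$
By Lemma 2 the result is terminating, and its free model on $I$ is $WI$ with the least relation $q$ satisfying this axiom.

Suppose $q(\bar x)$ holds. Apply the canonical view. By Lemma 4(3), some $(w,\bar x)$ passes $P$ over $I^+$. The morphism $e_w^\circ:D_w^\circ\to I$ then shows that $\bar x\in QI$.

Conversely, let $\bar x\in QI$. For each class $\pi$, choose $u_\pi$ so that its image under the views $h\in\pi$ is a ruler word on all the letters of $D_h$. Since $Q$ is a query, $h\bar x\in Q(D_h^\circ)$. The ruler word is long enough for the machine to accept, so $(h(u_\pi),h\bar x)$ passes $P$. Take $t$ from Lemma 6(2). By Lemma 4(2), every $h^*$ sends $[\mathsf{Acc}](t,\iota\bar x)$ to $1$. By Lemma 6(1) that element equals $1$, and so $q(\bar x)$ holds. ∎

## 4 Total Functors as Free Models

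In this section we prove Theorem 1. The implication $3\Rightarrow2$ is immediate. For $2\Rightarrow1$, compute free models by (F2), and compute their morphisms by searching for the unique map that commutes with $\eta$.

For $1\Rightarrow3$, let $G$ be computable. We first exhibit $GI$ as a natural quotient of a subset of $WI$. We then use Proposition 1 to form that quotient.

### 4.1 Representing Elements

For an alphabet $D$, write $GD$ for $G(D^\circ)$, and similarly for morphisms. Choose a gauge by (1), where $f(m)$ bounds the total number of elements of $GD$ for all alphabets $D$ on $\{0,\dots,m-1\}$. Let $\mathfrak W$ be the word layer for this gauge and any test.

Let $w$ be an admissible word over $D$ with $m\ge1$ distinct letters. List the elements of all sorts of $GD_w$ as $g_0,g_1,\dots$ in a fixed computable order. If $|w|=N_{m-1}+i$ and $g_i$ exists, we say that $w$ *names* $(Ge_w)(g_i)\in GD$.

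A word names at most one element. If $D$ is nonempty, then by (1) and Lemma 3 every element of $GD$ is named by a prefix of a ruler word on all the letters of $D$.

**Definition 6.** An element $t\in WI$ of sort $\mathsf{Word}$ *represents* $g\in GI$ if, for every view $h$, we have $h^*t=\langle w\rangle$ for some word $w$ over $D_h$ naming $(Gh)(g)\in GD_h$.

In the running example, a representative of a set of vertices records what happens to that set under every way of merging vertices and adding edges. After some vertices have been merged, it therefore still records the correct answer.

**Lemma 7.** *Every $g\in GI$ has a representative, and every $t$ represents at most one element. If $t$ represents $g$ and $k:I\to J$, then $(Wk)(t)$ represents $(Gk)(g)$. Representation is decidable uniformly in $I$.*

*Proof.* For one view $h$ in each class $\pi$, choose a name of $(Gh)(g)$ and lift its letters to obtain a word $u_\pi$ over $I^+$. The image of $u_\pi$ under any alike view is again a correct name. Lemma 6(2) now gives a representative.

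Uniqueness follows from the canonical view, in which $\langle w\rangle$ determines $w$.

Let $h'$ be a view of $J$ and put $h=h'\circ k^+$. Then $D_h$ is an induced subalphabet of $D_{h'}$. A name of $(Gh)(g)$ over $D_h$ is therefore a name of $(Gh')(Gk)(g)$ over $D_{h'}$. Equation (2) gives naturality.

Finally, the condition on a view depends only on the substructure generated by $D_h$. This is a model of $T$, because $T$ is universal. Its size has a computable bound, so we can list all such views up to isomorphism and check each one. ∎

### 4.2 Forming the Output

Let $\Omega$ be the signature of $\mathfrak W$. Let $\rho$ range over the relation symbols of $\tau$ and the equalities $=_s$ at its sorts. To apply Proposition 1 we need queries defined on all finite $\Omega$-instances $A$.

Put $I=A|_\sigma$. Let $c:WI\to\mathrm{free}_{\mathfrak W}(A)$ be the morphism induced by the inclusion of $I$ in $A$. Define
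$$Q_\rho A=\{\bar a:\ \eta\bar a=c\bar t\text{ for some }\bar t\text{ representing a tuple that satisfies }\rho\text{ in }GI\}.$$
Tuples are represented coordinatewise. The maps $\eta$ and $c$ are natural in $A$, so Lemma 7 shows that $Q_\rho$ is a query. It is decidable by Lemma 7 and (F2), because $\mathfrak W$ is terminating. When $A=WI$ we may take $\eta$ and $c$ to be identities. Thus $Q_\rho(WI)$ consists exactly of the tuples representing tuples that satisfy $\rho$.

Add to $\mathfrak W$ a terminating layer over $\Omega$ that evaluates each $Q_\rho$ in a relation $q_\rho$. Then add a last layer, whose new symbols are those of $\tau$ and relations $\mathsf{out}_s$:
$$q_{=_s}(t,t)\Rightarrow\exists!\,(y:s).\ \mathsf{out}_s(t,y),$$
$$q_\rho(\bar t)\wedge\bigwedge_i\mathsf{out}_{s_i}(t_i,y_i)\Rightarrow\rho(\bar y).$$
By Lemma 1 this layer adds at most one element for each pair $(t,s)$, so it is terminating. By Lemma 2 the union of the three layers is terminating.

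On input $I$, interpret $\tau$ as $GI$ and $\mathsf{out}$ as representation. By Lemma 7 this satisfies the last layer. To see that it is free, take a morphism from the part built by the first two layers to a model of the last. An extension must send $g$ to the unique $\mathsf{out}$-value of the image of any representative of $g$. The second axiom makes this map well defined when $\rho$ is an equality, and makes it a morphism when $\rho$ is a relation symbol.

The morphism of free models induced by $k:I\to J$ preserves $\mathsf{out}$. By Lemma 7 its $\tau$-part is therefore $Gk$. This proves Theorem 1. ∎

The theorem applies to the categorical schemas of [11], where a functor $C\to\mathsf{Set}$ is stored as the graphs of its generating arrows.

**Corollary 1.** *Let $C$ and $C'$ be finitely presented categories. Every computable functor from finite $C$-sets to finite $C'$-sets is computed by a terminating cartesian theory.*

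*Proof.* Start with any finite instance of the signature of $C$. Form its free model for the axioms expressing single-valuedness and the path equations, which is a finite quotient. Then delete each element from which one can reach an element where an outgoing generator is undefined. What remains is a finite $C$-set. Morphisms preserve the property that all paths are defined at an element, so this construction is a computable functor. It fixes finite $C$-sets. Compose it with the given functor and apply Theorem 1. ∎

## 5 Partial Functors as Free Models

In this section we prove Theorem 2. The construction of Section 4 is no longer available, since it evaluates $G$ on quotients of the input that may lie outside $\mathcal K$.

### 5.1 Free Models Lift Relations

**Proposition 2.** *If a finite cartesian theory $\mathfrak A$ has finite free models on $\mathcal K$, then $GI=\mathrm{free}_{\mathfrak A}(I)|_\tau$ defines a computable functor on $\mathcal K$ with a computable relation lifting.*

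*Proof.* Write $F=\mathrm{free}_{\mathfrak A}$. It is computable on $\mathcal K$, as in Section 4. For $R\subseteq I\times I'$, let $Z_R$ be the least closed subset of $FI\times FI'$ containing $(\eta\times\eta)R$. It can be computed because the product is finite. Let $\tilde GR$ be its part in the sorts of $\tau$.

We apply Lemma 1. The diagonal is closed, so it contains $Z_\Delta$. The preimage of $Z_\Delta$ under the diagonal map is closed and contains $\eta(I)$, so it is all of $FI$. This gives (L1). If $(f\times f')R\subseteq R'$, the preimage of $Z_{R'}$ under $Ff\times Ff'$ is closed and contains $(\eta\times\eta)R$. It therefore contains $Z_R$, which gives (L2). ∎

**Example 1. A computable functor on a decidable full subcategory need not be computed by any finite cartesian theory.**

Fix disjoint computably enumerable sets $X_0,X_1\subseteq\mathbb N$ that no decidable set separates, each enumerated without repetition.

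The signature has one main sort with two unary relations, *red* and *blue*. We use three structures on it:

- $U$, a single uncoloured point;
- $V$, a red point $a$ and a blue point $b$;
- $Y$, a single point with both colours.

There are also three label sorts, each with its own edge relation and two unary marks. Let $[n]$ be the directed path with $n$ edges, with the first mark on its initial vertex and the second on its final vertex. A morphism $[n]\to[m]$ exists only if $n=m$, and it is then the identity. Let $\mathbf 1$ be the terminal label. The objects of $\mathcal K$ are
$$\begin{aligned}
I_n&=(V,[n],\mathbf 1,\varnothing)&&\text{for every }n,\\
K_n&=(U,[n],[t],\varnothing)&&\text{if }n\text{ enters }X_0\text{ at step }t,\\
J_n&=(Y,[n],\mathbf 1,[t])&&\text{if }n\text{ enters }X_1\text{ at step }t.
\end{aligned}$$
This set of objects is decidable. The only nonidentity morphisms are two maps $f_a,f_b:K_n\to I_n$ and one map $e:I_n\to J_n$. No two of these compose, since $X_0$ and $X_1$ are disjoint.

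Put $GK_n=\{*\}$ and $GI_n=GJ_n=\{a,b\}$. Let $Gf_a$ and $Gf_b$ select $a$ and $b$, and let $Ge$ be the identity. This is a computable functor into finite sets.

Let $R_n\subseteq I_n\times I_n$ be the full relation on the main sort and the diagonal on the labels. Suppose $G$ has a computable lifting.

- If $n\in X_0$, then $(f_a\times f_b)\Delta\subseteq R_n$. Hence $\tilde GR_n$ contains an off-diagonal pair.
- If $n\in X_1$, then $(e\times e)R_n\subseteq\Delta$. Since $Ge$ is injective, $\tilde GR_n$ contains no such pair.

Testing for an off-diagonal pair would separate $X_0$ from $X_1$, a contradiction. The same argument applies to any functor naturally isomorphic to $G$. By Proposition 2, no finite cartesian theory computes $G$. ∎

### 5.2 Separating Enumerable Families

For the converse of Proposition 2 we need a version of Proposition 1 that works from lists of examples.

Let $\mathcal P$ and $\mathcal N$ be computably enumerable families of finite $\Omega$-instances, each instance having a distinguished tuple of one fixed arity. Morphisms between such pairs must preserve the tuples. Assume that no member of $\mathcal P$ maps to a member of $\mathcal N$. A tuple $\bar a$ in $A$ is *positive* if a member of $\mathcal P$ maps to $(A,\bar a)$. It is *negative* if $(A,\bar a)$ maps to a member of $\mathcal N$. No tuple is both.

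**Lemma 8.** *There is a finite layer $\mathfrak S$ over $\Omega$, with a relation symbol $q$, such that:*

1. *in every model of $\mathfrak S$, the positive tuples satisfy $q$;*
2. *if $A$ is a finite $\Omega$-instance in which every tuple of this arity is positive or negative, then $\mathrm{free}_{\mathfrak S}(A)$ is finite, and $q$ holds in it exactly on the positive tuples.*

*Proof.* Let $\mathcal P_n,\mathcal N_n$ be the finite families enumerated within $n$ steps. Extend $\Omega$ to $\Omega'$ by a sort $\mathsf{Clock}$ and relations $\mathsf{start}(\bar x,c)$ and $\mathsf{tick}(c,c')$. A *run of length $n$ from $\bar a$* is a sequence $c_0,\dots,c_n$ with $\mathsf{start}(\bar a,c_0)$ and $\mathsf{tick}(c_i,c_{i+1})$ for $i<n$. Define two queries on finite $\Omega'$-instances $A$.

- $\mathrm{Go}(c)$ holds if, for some $\bar a$ and $n$, a run of length $n$ from $\bar a$ ends at $c$ and $(A|_\Omega,\bar a)$ maps to no member of $\mathcal N_n$.
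- $\mathrm{Win}(\bar a)$ holds if there are arbitrarily long runs from $\bar a$, or if there is a run of some length $n$ from $\bar a$ and a member of $\mathcal P_n$ maps to $(A|_\Omega,\bar a)$.

Both are preserved by morphisms. Go is decidable because only shortest runs need be checked. Win is decidable because either a cycle is reachable or there are finitely many runs.

Let $\mathfrak B$ be a terminating layer over $\Omega'$ evaluating these queries in $\mathsf{go}$ and $q$. Form $\mathfrak S$ by adding
$$\top\Rightarrow\exists!\,c.\ \mathsf{start}(\bar x,c),\qquad\mathsf{go}(c)\Rightarrow\exists!\,c'.\ \mathsf{tick}(c,c'),$$
$$q(\bar x)\wedge\mathsf{start}(\bar x,c)\Rightarrow\mathsf{tick}(c,c).$$
A morphism from a finite $\Omega'$-instance $B$ to a model of $\mathfrak S$ extends to $\mathrm{free}_{\mathfrak B}(B)$. Hence:

$(*)$ Such a morphism carries Go into $\mathsf{go}$ and Win into $q$.

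For part 1, take $(B,\bar b)\in\mathcal P_n$ and a morphism $h$ from $B$ to a model. Let $B[i]$ be $B$ with a run of length $i$ from $\bar b$ attached on fresh elements. The first added axiom extends $h$ to $B[0]$. Since $\bar b$ is not negative, the end of the run satisfies Go in each $B[i]$. By $(*)$ and induction, $h$ extends to $B[n]$. There $\bar b$ satisfies Win, so $q(h\bar b)$ holds.

For part 2, expand $A$ to an $\Omega'$-instance $A'$. Give each positive tuple its own start element with a tick loop. Give each negative tuple $\bar a$ its own run of length $n(\bar a)$ on fresh elements, where $n(\bar a)$ is the least $n$ such that $(A,\bar a)$ maps to a member of $\mathcal N_n$. In $A'$, Go holds exactly at the elements with a successor, and Win holds exactly at the positive tuples. So $\mathrm{free}_{\mathfrak B}(A')$ is a finite model of $\mathfrak S$.

Any morphism from $A$ to a model of $\mathfrak S$ extends uniquely to $A'$. The start elements have forced images, and part 1 provides the required loops. Along a negative run, apply $(*)$ to $A$ with the part of the run already mapped. This provides a unique next element until step $n(\bar a)$ is reached. The morphism then extends uniquely to $\mathrm{free}_{\mathfrak B}(A')$, which is therefore the free $\mathfrak S$-model on $A$. ∎

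### 5.3 Generated Functors

From now on, $\mathcal K$ is nonempty and has a computable enumeration $K_0,K_1,\dots$, possibly with repetitions. The empty case of Theorem 2 is trivial.

Let $\Omega\supseteq\sigma$, and designate some new relation symbols, each with last argument of a new sort, as *operations*. A functor $H:\mathcal K\to\mathsf{Fin}(\Omega)$ is *generated* if:

- its $\sigma$-reduct is the inclusion of $\mathcal K$;
- each operation is the graph of a partial function in each $HI$; and
- every element of $HI$ is obtained from elements of $I$ by applying operations.

**Proposition 3.** *For each computable generated functor $H$ there is a finite cartesian theory whose free models on $\mathcal K$ are finite and have $\Omega$-reducts $HI$, naturally in $I$.*

*Proof.* For $I\in\mathcal K$, effectively list the new elements of $HI$ as $w_1,\dots,w_n$, so that each is the value of an operation on elements of $I$ and earlier $w_j$. Let $B_i$ consist of $I$, the elements $w_1,\dots,w_i$, and the $i$ facts defining them.

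Let $\alpha$ range over the conditions $r(\bar x)$, for new relation symbols $r$, and $\exists y\,f(\bar x,y)$, for operations $f$. For each $\alpha$ define two enumerable families:

- $\mathcal P$ consists of all $(B_i,\bar a)$, over all $I\in\mathcal K$ and all $i$, such that $\bar a$ lies in $B_i$ and satisfies $\alpha$ in $HI$;
- $\mathcal N$ consists of all $(HJ,\bar b)$, with $J\in\mathcal K$, such that $\bar b$ fails $\alpha$.

A morphism $B_i\to HJ$ restricts to some $k:I\to J$, which lies in $\mathcal K$ by fullness. Operations are single-valued, so by induction the morphism agrees with $Hk$. As $Hk$ preserves $\alpha$, no member of $\mathcal P$ maps to a member of $\mathcal N$.

Take the layers of Lemma 8 for all $\alpha$, with disjoint new symbols and relations $q_\alpha$. Add the axioms $q_\alpha(\bar x)\Rightarrow\alpha(\bar x)$, reading $\exists$ as $\exists!$.

In $HI$, a tuple satisfying $\alpha$ is positive and a tuple failing $\alpha$ is negative. By Lemmas 8(2) and 2, the free model of these layers on $HI$ is finite and interprets each $q_\alpha$ as $\alpha$. It therefore satisfies the added axioms.

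It remains to see that this model is free on $I$. Let $h$ map $I$ to a model of the whole theory. By Lemma 8(1) and the axioms with $\exists!$, a morphism from $B_{i-1}$ extends uniquely to $B_i$. Thus $h$ extends uniquely to $B_n$, which has the same elements as $HI$. Lemma 8(1) and the other added axioms show that this map preserves all relations of $HI$. It then extends uniquely over the layers.

Naturality holds because $Hk$ is the only morphism $HI\to HJ$ extending $k$. ∎

### 5.4 Generating a Functor Using Its Relation Lifting

**Proposition 4.** *A computable functor $G:\mathcal K\to\mathsf{Fin}(\tau)$ with a computable relation lifting is the $\tau$-reduct of a computable generated functor.*

We describe an element of $GI$ by recording its images in $GK_0$, then in $GK_1$, and so on. As soon as the record determines the element, we replace the record by the element. The lifting ensures that this replacement commutes with morphisms.

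*Proof.* Fix $I\in\mathcal K$. A *clue of level $j$* is a triple $(j,R,v)$ with $R\subseteq I\times K_j$ and $v\in GK_j$. We use three decidable notions.

- A finite set $X$ of clues is *consistent* if any two of its members $(j,R,v)$ and $(j',R',v')$, possibly equal, satisfy
$$(v,v')\in\tilde G\{(a,b):\exists x.\ (x,a)\in R\wedge(x,b)\in R'\}.\tag{3}$$
- $X$ *covers level $j$* if, for every morphism $h:I\to K_j$, it contains a clue $(j,R,v)$ with $R$ contained in the graph of $h$.
- $X$ *yields* $g\in GI$ if there are a clue $(j,R,v)\in X$ and a morphism $e:K_j\to I$ such that $e(a)=x$ for all $(x,a)\in R$, and $(Ge)(v)=g$.

A consistent set yields at most one element. Indeed, if two clues yield elements through $e$ and $e'$, then $e\times e'$ maps the relation inside the braces in (3) into $\Delta_I$. By (L2) and (L1), $(Ge)(v)=(Ge')(v')$.

A morphism $k:I\to I'$ acts on clues by $k_*(j,R,v)=(j,(k\times1)R,v)$. This action has three properties.

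- It preserves consistency, since the relation in the braces can only grow and $\tilde G$ is monotone by (L2).
- It preserves covering: given $h':I'\to K_j$, use the clue for $h'k$.
- If $X$ yields $g$ through $e$, then $k_*X$ yields $(Gk)(g)$ through $ke$.

*Drafts.* A *draft* is a tuple $(j,X,R,p)$. Here $X$ is a consistent set of clues of levels at most $j$ that covers all levels below $j$. Also $R\subseteq I\times K_j$, and the pointer $p$ belongs to the finite set $\{0\}\sqcup K_j\sqcup GK_j$, which we order cyclically in a fixed computable way. Drafts have the following partial operations.

- $\mathsf{init}$ is the constant $(0,\varnothing,\varnothing,0)$.
- $\mathsf{next}(d)$ advances the pointer.
- $\mathsf{pair}_s(d,x)$, for $x\in Is$, is defined when $p\in K_js$. It adds $(x,p)$ to $R$.
- $\mathsf{commit}(d)$ is defined when $p\in GK_j$ and $X\cup\{(j,R,p)\}$ is consistent. It adds this clue to $X$ and empties $R$.
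- $\mathsf{raise}(d)$ is defined when $X$ covers level $j$. It returns $(j+1,X,\varnothing,0)$.

Acting on $X$ and $R$, the map $k_*$ preserves drafts and these operations, including their definedness.

*States.* A *state* is either an element of $GI$ or a draft whose set of clues yields nothing. For a draft $d$, let $\pi d$ be the element it yields if there is one, and $d$ otherwise. On a state that is a draft, define each operation by applying it and then applying $\pi$. Each operation other than $\mathsf{init}$ is defined on every state in $GI$ and fixes it.

Operations never remove clues, and a consistent set yields at most one element. Hence $\pi$ preserves the operations.

Let $k$ act on states by $g\mapsto(Gk)(g)$ and $d\mapsto\pi k_*d$. This action sends $\pi d$ to $\pi k_*d$ for every draft $d$. It follows that the action is functorial and preserves the operations.

Define $HI$ to consist of $I$, of $GI$, and of a new sort containing the states reachable from $\mathsf{init}$. Equip it with the operations above and, for each sort $s$ of $\tau$, a partial operation sending a state $g\in(GI)s$ to the output element $g$. Then $H$ is a functor with $\tau$-reduct $G$.

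*Finiteness.* Write $I=K_m$. A draft of level greater than $m$ covers level $m$. Taking $h=\mathrm{id}$, it contains a clue $(m,R,v)$ with $R\subseteq\Delta_I$, and so yields $v$. Thus every state that is a draft has level at most $m$, and there are finitely many states. Applying operations until no new state appears computes $HI$.

*Generation.* Let $g\in GI$. For $j=0,\dots,m$ in turn, commit the clues
$$(j,\ \mathrm{graph}(h),\ (Gh)(g))\qquad(h:I\to K_j),$$
and then raise the level if $j<m$. These clues are consistent: for two such maps, $h\times h'$ carries $\Delta_I$ into the relation in the braces of (3), so (L1) and (L2) apply. They also cover each level, so every step is defined. The last draft contains $(m,\Delta_I,g)$ and yields $g$. Since $\pi$ preserves the operations, the state $g$ is reachable, and hence so is the output element $g$. ∎

*Proof of Theorem 2.* Necessity is Proposition 2. Sufficiency follows from Propositions 4 and 3. ∎

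## 6 Conclusion: Functors and Database Theory

For migrations defined on all finite databases, computability and functoriality are the only limits on the cartesian chase. The theory can even be made to terminate when its working tables already contain arbitrary finite data. Our constructions use very large auxiliary tables, and we make no claim about efficiency.

For partial migrations there is exactly one further limit, the relation lifting. It comes from the fact that two finite models can be multiplied and the generated part of their product computed.

This requirement does not appear in Theorem 1 because total functors satisfy it automatically. Given $R\subseteq I\times I'$, glue $I$ and $I'$ along $R$, and relate two output elements when their images agree in the value of $G$ on the glued instance. This is a computable lifting. The same formula works on any enumerable full subcategory that is closed, up to isomorphism, under these gluings. Example 1 shows what can happen when the glued instances are missing.
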